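# ESTIMATING THE CONTAINMENT INDEX AT EVERY $k$-MER SIZE FROM ONE SKETCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min hash methods compare sequence data through their sets of $k$-mers, with $k$ fixed before the data are sketched. Answering for every $k\le K$ has required either $K$ sketches or a biased estimator. Assuming fully random hash functions, we construct one sketch that estimates the number of shared $k$-mers at every $k\le K$, with the same expectation and Chernoff bounds as sampling the $k$-mers at rate $\rho$. It applies to arbitrary collections of sequences, however repetitive and however different in size. For total length $n$, its expected size is $O(\rho n\log^2K)$ words of $O(\log(n/\delta))$ bits, where $\delta$ is the probability of a fingerprint collision. We also show that the factor $\log^2K$ is necessary. When $1/\rho$, $K$ and $1/\delta$ are suitable powers of $n$, consider sketches that detect shared $k$-mers as reliably as rate-$\rho$ sampling at every $k\le K$. The optimal high-probability bound on their size for a random DNA sequence is $\Theta(\rho n\log^3n)$ bits, whereas one value of $k$ takes $O(\rho n\log n)$ bits.

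Keywords: *Min hash, containment index, Jaccard index, $k$-mer size, space lower bounds, metagenomics.*

## 1. Introduction

Koslicki and Zabeti [13] showed that the containment index is well suited to detecting a small genome in a large metagenomic sample. Their method, like classic min hash [4] and the later FracMinHash [11, 15], starts by fixing a $k$-mer size. This choice matters. Short $k$-mers reveal distant relatives, long ones separate strains, and the dependence on $k$ itself carries taxonomic information [12]. A sketch built for one $k$ gives no guarantee at another, so changing $k$ means returning to the raw data.

The closest earlier work on this problem is CMash, by Liu and Koslicki [14]. It samples $K$-mers and truncates them to obtain shorter $k$-mers. As those authors show, truncation introduces a bias that depends on the data, although it is small in their experiments. Each sampled $K$-mer must also be kept in full, so the space is linear in $K$. DandD [3] builds separate sketches for different $k$. LexicHash [9] estimates match lengths without fixing $k$, but does not estimate the number of shared $k$-mers. Becker et al. [1] show that a geometric sequence of sizes suffices to approximate the maximum over $k$ of the number of distinct $k$-mers divided by $k$. Such interpolation fails for containment: if the reads of a sample are exactly the $k$-mers of a genome, the containment index is $1$ at size $k$ and $0$ at size $k+1$.

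We prove the following results. The upper bounds assume fully random hash functions.

1. One sketch gives the guarantee of rate-$\rho$ FracMinHash at every $k\le K$, apart from fingerprint collisions. For data of total length $n$ it uses $O(\rho n\log^2K)$ words in expectation (Theorem 3.1). Nothing is assumed about the sequences. To our knowledge, the best earlier bound for this guarantee has a factor $K$ in place of $\log^2K$.
2. A sketch of $O(d\log^3n)$ words in expectation estimates the Jaccard index of two sequences as accurately as classic min hash with $\Omega(d)$ hash functions. This holds at every $k$ for which the two sequences together have at least $k$ distinct $k$-mers (Corollary 3.3).
3. When the parameters are suitable powers of $n$, the factor $\log^2K$ is optimal for random DNA sequences, with size measured by a high-probability bound (Theorem 3.4 and Corollary 3.7). The lower bound covers arbitrary encodings.

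The construction writes a shared $k$-mer as $ucv$, where the *core* $c$ has the same length for a whole range of $G$ consecutive values of $k$. The two data sets can sample cores consistently without knowing $k$. The difficulty is to verify $v$ without storing a fingerprint for each possible length. If the shared continuation of $c$ runs at least $g$ letters past the end of $v$, then fingerprints at multiples of $g$ suffice. Only about $g$ of the $k$-mers through a core need resolution $g$, so we store that resolution, at cost about $G/g$, with probability about $\rho g/G$. A core that is repeated in both data sets is replaced by a longer core with a smaller $G$, and the cost is charged to the branching that the repeat creates. Each pair $(G,g)$ of powers of two then costs $O(\rho n)$ words. The lower bound shows that every sketch must pay separately for these pairs of scales.

Several ingredients have precedents. Recording the left and right contexts of an anchor is used in longest common substring algorithms [7]. Fingerprints at lengths rounded to powers of two appear in z-fast tries [2], and sampling finer resolutions less often is the idea behind unbiased multilevel estimation [16]. Counting substrings through their branchings is standard in combinatorics on words [6]. The first step of our lower bound is a local form of the information bound for membership filters [5, 10].

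## 2. Methods

We first collect the definitions and counting facts that the construction needs.

### 2.1. Preliminaries

#### 2.1.1. *Data sets and indices*

For a string $x$, let $x(a,b]$ denote its letters in positions $a+1,\dots,b$. A *data set* is a nonempty finite collection of nonempty sequences over a finite alphabet. Throughout, $n$ is a public upper bound on its total length. Given a cutoff $K\le n$, we identify a data set with the set $L$ of its substrings of length at most $K$, including the empty string. Thus $L$ is closed under taking substrings. We write $L_k$ for its members of length $k$.

For two data sets $A$ and $B$, and for $k$ at most both cutoffs, put
$$I_k=|A_k\cap B_k|,\qquad C_k=\frac{I_k}{|A_k|},\qquad J_k=\frac{I_k}{|A_k\cup B_k|}.$$
The last two are the containment and Jaccard indices at size $k$.

#### 2.1.2. *Chernoff bounds*

**Theorem 2.1** ([8, Thm 1.1]). *Let $Y$ be a sum of independent $[0,1]$-valued random variables. For $0<\varepsilon<1$ and $t>2e\,\mathbb EY$,*
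$$P(|Y-\mathbb EY|>\varepsilon\,\mathbb EY)\le 2e^{-\varepsilon^2\mathbb EY/3},\qquad P(Y>t)\le 2^{-t}.$$

#### 2.1.3. *Hashing*

All sketches share fully random hash functions, which are not charged to the sketch. Fix $0<\delta<1$. A *fingerprint* is a hash value of $\lceil\log_2(9n^4/\delta)\rceil$ bits. Two data sets have at most $3n^2$ substrings between them, so these have distinct fingerprints with probability at least $1-\delta$. A *word* of memory has $O(\log(n/\delta))$ bits.

#### 2.1.4. *Branching*

For $w\in L$, let $\deg^+(w)$ be the number of letters $a$ with $wa\in L$, and let $\deg^-(w)$ be the number with $aw\in L$. The *width* of $L$ is
$$\Lambda=\#\{w\in L:\deg^+(w)=0\}+\#\{w\in L:\deg^-(w)=0\}.$$
This counts the leaves of the trie of $L$ and of the trie of its reversal. Hence $\Lambda$ is nondecreasing in the cutoff, and $|L_k|\le\Lambda$ for all $k$.

A string with $\deg^+=0$ is the longest member of $L$ starting at some position of the data. It either has length $K$ or is a suffix of a sequence. For a data set of $q$ sequences, this and the symmetric statement give
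$$\Lambda\le 2n,\qquad \Lambda\le 2(|L_K|+qK).\tag{2.1}$$

Define
$$\beta(j)=\sum_{w\in L_j}\big[(\deg^+(w)-1)_++(\deg^-(w)-1)_+\big],\qquad \beta[a,b)=\sum_{a\le j<b}\beta(j),$$
with $\beta(j)=0$ for $j<0$. In a rooted forest, the number of leaves is the number of roots plus the sum over vertices of $(\text{number of children}-1)_+$. Therefore
$$\sum_j\beta(j)\le\Lambda.\tag{2.2}$$

Call $z\in L$ *$R$-rigid in $L$* if, for every $t\le R$, at most one $v$ of length $t$ has $zv\in L$, and at most one $u$ of length $t$ has $uz\in L$.

**Lemma 2.2.**

(a) *If $z$ is $R$-rigid, $uzv\in L$ and $|u|,|v|\le t\le R$, then $uzv$ is $(R-t)$-rigid.*

(b) *At most $\beta[j,j+R)$ members of $L_j$ are not $R$-rigid.*

(c) *Let $Z\subseteq L_j$ and $a,b\ge0$. Consider the strings $uzv\in L$ with $z\in Z$, $|u|=a$ and $|v|\le b$, such that $|v|=b$ or $\deg^+(uzv)=0$. There are at most $|Z|+\beta[j,j+a+b)$ of them.*

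*Proof.* For (a), two right extensions of $uzv$ by the same number of letters, at most $R-t$, give two right extensions of $z$ by the same number of letters, at most $R$. The left side is symmetric.

For (b), a string that is not $R$-rigid is a prefix of some $w$ with $\deg^+(w)\ge2$, or a suffix of some $w$ with $\deg^-(w)\ge2$, where $j\le|w|<j+R$. It is determined by $w$ and the side.

For (c), extending to the left one letter at a time gives at most $|Z|+\beta[j,j+a)$ strings $uz$. The strings to be counted are the leaves of the forest of their right extensions, cut at depth $b$. This adds at most $\beta[j+a,j+a+b)$. □

### 2.2. Sketching at every size

#### 2.2.1. *A single size*

FracMinHash selects every string of length $k$ independently with probability $\rho$ and stores fingerprints of the selected members of $L_k$. The number of strings selected in both $A_k$ and $B_k$ is a sum of independent Bernoulli variables with mean $\rho I_k$. We will recover a variable with this property for every $k$.

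#### 2.2.2. *Scales and cells*

The letters $G$ and $g$ always denote powers of two. For $x\in L_k$ and $2G\le k$, put
$$z_G(x)=x(G,m-G],\qquad\text{where } m=G\lfloor k/G\rfloor.$$
The *scale* $\operatorname{sc}_L(x)$ is the largest such $G$ for which $z_G(x)$ is $3G$-rigid in $L$. It is $0$ if there is none.

For a power of two $G'\ge G$, we have $\lfloor k/G'\rfloor=\lfloor m/G'\rfloor$, and $2G'\le k$ exactly when $2G'\le m$. This gives the following property.

**(P)** Let $m\ge 2G$ be a multiple of $G$. For $m\le|x|<m+G$, whether $\operatorname{sc}_L(x)$ is less than, equal to or greater than $G$ depends only on the prefix $x(0,m]$.

A *cell* is a tuple $(G,g,c,\theta)$, where $g\le2G$, the *core* $c$ is a string whose length is a positive multiple of $G$, and $\theta$ is an integer with $0\le\theta<\min(g,G)$. For a cell we write $m=|c|+G$.

An *entry* of the cell in $L$ is a pair $(u,v)$ such that $w=ucv\in L$ and

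- $|u|<G$ and $|u|\equiv\theta\pmod g$;
- $m\le|w|<m+G$, and either $|w|=m+G-1$ or $\deg^+(w)=0$;
- $\operatorname{sc}_L(w)\le G$.

The entry is *flagged* if $\operatorname{sc}_L(w)=G$. The *grid* of the cell in $L$ is
$$V_L=\{v: cv\in L,\ |v|\in\{g,2g,3g,\dots,2G\}\}.$$

#### 2.2.3. *The sketch*

Fix $0<\rho\le1$. The shared hash functions select each nonempty string with probability $\rho$ and each cell with probability $\rho/G$, all independently. The sketch of $L$ has two parts.

1. For every selected $x\in L$ of scale $0$, store its length and fingerprint.
2. For every selected cell that has an entry in $L$, store $G,g,\theta$ and the length and fingerprint of $c$. Store the length and fingerprint of every member of $V_L$. For every entry $(u,v)$, store the length and fingerprint of $u$, the length of $v$, and the flag. Finally, list the members of $V_L$ and the second components of the entries together in lexicographic order, and store this order and the length of the longest common prefix of each consecutive pair.

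No letters are stored. A cell takes $O(1)$ words for each entry and each grid member. The longest common prefix of any two strings in its list is obtained by taking a minimum of stored values. The sketch is computable in polynomial time.

#### 2.2.4. *The estimator*

Fix $k$, and consider a cell with $m\le k<m+G$. Let $e$ be the greatest length of a member of $V_A\cap V_B$. The cell is a *hit* if $e$ exists, $e/g$ is odd, and there are

- a string $v^*\in V_A\cap V_B$ of length $e$, and
- entries $(u,v_A)$ in $A$ and $(u,v_B)$ in $B$, with the same $u$ and at least one of them flagged,

such that $t=k-|u|-|c|$ lies in $(e-g,e]$, and both $v_A$ and $v_B$ share a prefix of length at least $t$ with $v^*$.

Being a hit depends only on $A$, $B$ and $k$. Define
$$Y_k(A,B)=\#\{\text{selected }x\in A_k\cap B_k:\operatorname{sc}_A(x)=\operatorname{sc}_B(x)=0\}+\#\{\text{selected hits}\}.$$
A selected hit is stored in both sketches, and every condition above can be checked from the stored data. So if no fingerprints collide, the two sketches determine $Y_k(A,B)$ for every $k$.

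**Proposition 2.3.** *For every $k\ge1$, the variable $Y_k(A,B)$ is a sum of independent Bernoulli variables with mean $\rho|A_k\cap B_k|$. The cutoffs of $A$ and $B$ may differ.*

*Proof.* Let $x\in A_k\cap B_k$ have $G=\max(\operatorname{sc}_A(x),\operatorname{sc}_B(x))\ge1$, and let $0\le i<G$. We assign a cell to each such pair $(x,i)$ and show that the assignment is a bijection onto the hits.

Put $m=G\lfloor k/G\rfloor$, and write $x=ucv$ with $|u|=i$ and $|c|=m-G$. Then $t=|v|$ satisfies $1\le t<2G$. The core $c$ extends $z_G(x)$ by $G-i$ letters on the left and $i$ letters on the right. By Lemma 2.2(a),
$$c\text{ is }2G\text{-rigid in at least one of }A\text{ and }B.\tag{2.3}$$
Let $E$ be the greatest length, at most $2G$, of a string $v'$ with $cv'\in A\cap B$. Then $t\le E$. The binary expansion of $E$ partitions $(0,E]$ into the intervals
$$\big(g\lfloor E/g\rfloor-g,\ g\lfloor E/g\rfloor\big],\qquad \lfloor E/g\rfloor\text{ odd}.\tag{2.4}$$
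Take the $g$ whose interval contains $t$, and assign to $(x,i)$ the cell $(G,g,c,i\bmod g)$.

*The assignment is injective.* The cell determines $E$, and hence the interval (2.4), which has length $g$. It also determines $t$ modulo $g$, because $t\equiv k-|c|-\theta$. So it determines $t$ and $i$. By (2.3), it then determines $u$ and $v$.

*Every assigned cell is a hit.* Extend $x$ to the right in $A$ until it has length $m+G-1$ or cannot be extended, and do the same in $B$. By (P), this gives entries $(u,v_A)$ and $(u,v_B)$, at least one of them flagged. Since $A\cap B$ is closed under prefixes, $e=g\lfloor E/g\rfloor$. Thus $e/g$ is odd and $t\in(e-g,e]$. By (2.3), $v$ is a prefix of the common grid member $v^*$ of length $e$. It is also a prefix of $v_A$ and $v_B$.

*Every hit is assigned.* Given a hit, put $x=u\,c\,v^*(0,t]$. This string has length $k$ and is a prefix of both $ucv_A$ and $ucv_B$, so $x\in A_k\cap B_k$. By (P) and the flag condition, $\max(\operatorname{sc}_A(x),\operatorname{sc}_B(x))=G$. Again $e=g\lfloor E/g\rfloor$, so the conditions on $e$ and $t$ say that this is the cell assigned to $(x,|u|)$.

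Each shared $k$-mer therefore accounts either for one string selected with probability $\rho$, or for $G$ cells each selected with probability $\rho/G$. All these selections are distinct and hence independent. □

## 3. Results

We bound the size of the sketch, derive error bounds for the two indices, and then prove the lower bound.

### 3.1. Space complexity

**Theorem 3.1.** *With fully random hash functions, the sketch of a data set with cutoff $K$ and width $\Lambda\le 2n$ has expected size*
$$O\big(\rho\Lambda\log^2(2K)\big)\text{ words}.$$
*For any two data sets, with probability at least $1-\delta$, their sketches determine all the variables $Y_k(A,B)$. For every $k$ at most both cutoffs and $0<\varepsilon<1$,*
$$\mathbb E\,\frac{Y_k}{\rho}=I_k,\qquad \operatorname{Var}\frac{Y_k}{\rho}\le\frac{I_k}{\rho},\qquad P\left(\Big|\frac{Y_k}{\rho}-I_k\Big|>\varepsilon I_k\right)\le2e^{-\varepsilon^2\rho I_k/3}.$$

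*Proof.* By Proposition 2.3 and Theorem 2.1, only the size bound remains.

*Strings of scale $0$.* At most $\Lambda$ of them have length $1$. If $x$ has scale $0$ and length $k\ge2$, then $x(1,k-1]$ is not $3$-rigid. By Lemma 2.2(b) and (c), there are at most $\beta[k-2,k+1)+\beta[k-2,k)$ such strings. By (2.2), the first part of the sketch holds at most $6\rho\Lambda$ strings in expectation.

*Cores.* Fix $G$ and a multiple $m\ge2G$ of $G$. Let $\mathcal C$ be the set of cores of length $m-G$ that have an entry in some cell with this $G$. Put
$$b_m=\beta[m-7G,m+G)+\Lambda\cdot\mathbf 1[m<7G].$$
By (2.2), $\sum_m b_m\le13\Lambda$. We claim that
$$|\mathcal C|\le2b_m.\tag{3.1}$$

For $m<7G$ this follows from $|\mathcal C|\le\Lambda$. Suppose $m\ge7G$, and let $w=ucv$ come from an entry with $|u|=i$. Since $\operatorname{sc}_L(w)\le G$, the string $z_{2G}(w)$ is not $6G$-rigid. It equals $w(2G,m'-2G]$ for some $m'\in\{m-G,m\}$. Deleting $3G$ letters from each end of $c$ leaves
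$$c^\circ=w(i+3G,\ m-4G+i].$$
The string $z_{2G}(w)$ extends $c^\circ$ by between $0$ and $2G$ letters on each side. By Lemma 2.2(a), $c^\circ$ is not $8G$-rigid. It has length $m-7G$, so part (b) leaves at most $b_m$ choices for it. Part (c), with $a=b=3G$, now gives (3.1).

*Entries.* Fix $g$ as well. For each $i<G$, Lemma 2.2(c) and (3.1) give at most $3b_m$ triples $(u,c,v)$ that form an entry with $|u|=i$. Each belongs to one cell with this $G$ and $g$. The expected number stored is therefore at most
$$G\cdot3b_m\cdot\frac\rho G=3\rho b_m.$$

*Grids.* By Lemma 2.2(c), the cores in $\mathcal C$ have at most $3b_m$ maximal right extensions of at most $2G$ letters. Each has at most $2G/g$ grid members as prefixes, and each core belongs to at most $g$ cells with this $G$ and $g$. The expected number of grid members stored is therefore at most
$$3b_m\cdot\frac{2G}{g}\cdot g\cdot\frac\rho G=6\rho b_m.$$

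Summing over $m$ gives $O(\rho\Lambda)$ words for each pair $(G,g)$. A cell with an entry has $g\le2G\le K$, so there are $O(\log^2(2K))$ pairs. □

### 3.2. Containment and Jaccard estimates

Comparing a sketch with itself estimates $|A_k|$, so no separate cardinality estimates are needed. Below, a ratio with zero denominator is taken to be $0$.

**Corollary 3.2.** *Let $C_k^{est}$ be the value of $Y_k(A,B)/Y_k(A,A)$ computed from the sketches. If $C_k>0$ and $0<\varepsilon<1$, then*
$$P\left(\left|\frac{C_k^{est}-C_k}{C_k}\right|>\varepsilon\right)\le4e^{-\varepsilon^2\rho|A_k|C_k/27}+\delta.$$

*Proof.* Both counts have mean at least $\rho I_k$. If each has relative error at most $\varepsilon/3$, their ratio has relative error at most $\varepsilon$. Apply Theorem 2.1 twice. □

As in [13], the bound does not deteriorate as $B$ grows. A union bound makes it hold for $M$ references and all $K$ sizes at once, provided $\rho|A_k|C_k$ is at least a large constant times $\varepsilon^{-2}\log(2MK)$ for each of them.

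The next result removes the linear dependence of the size on $n$.

**Corollary 3.3.** *For every integer $d\ge1$, there is a sketch of expected size $O(d\log^3(2n))$ words with the following property. Let $A$ and $B$ each consist of at most $q$ sequences. For every $k\le n$ with $|A_k\cup B_k|\ge qk$ and $J_k>0$, their sketches give an estimate satisfying, for $0<\varepsilon<1$,*
$$P\left(\left|\frac{J_k^{est}-J_k}{J_k}\right|>\varepsilon\right)\le6e^{-\Omega(\varepsilon^2dJ_k)}+\delta.$$

*Proof.* For each $j\le\lceil\log_2(2n)\rceil$, let $K_j\le n$ be the largest cutoff at which the data set has width at most $2^j$, if there is one. Store $K_j$ and $d$ sketches with cutoff $K_j$ and rate $2^{-j}$. Use independent selections and a common fingerprint function. Theorem 3.1 gives the size bound.

Given $k$, take the least $j$ for which both data sets have $K_j\ge k$. By (2.1), both widths at cutoff $k$ are at most $4|A_k\cup B_k|$, so $2^j\le8|A_k\cup B_k|$. Sum each of $Y_k(A,B)$, $Y_k(A,A)$ and $Y_k(B,B)$ over the $d$ sketches. Each total is a sum of independent Bernoulli variables with mean at least $d2^{-j}I_k\ge dJ_k/8$.

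Substitute the three totals into $J_k=I_k/(|A_k|+|B_k|-I_k)$. If each has relative error at most $\varepsilon/8$, the denominator has relative error at most $3\varepsilon/8$, and the ratio has relative error at most $\varepsilon$. Apply Theorem 2.1 three times. □

### 3.3. A matching lower bound

We now restrict attention to single DNA sequences of length $n$, and ask only whether they share a $k$-mer.

A *$(\rho,\delta,K)$-detector* maps a sequence and a shared random seed to a bit string. Given the seed, two such bit strings and any $k\le K$, its decoder answers "shared" with probability

- at most $\delta$ if $I_k=0$, and
- at least $1-e^{-\rho I_k}-\delta$ in all cases.

The encoding and decoding are otherwise arbitrary. FracMinHash has this guarantee at its one value of $k$. Our sketch has it at every $k\le K$, by testing whether $Y_k>0$.

A detector has *size $s$* if the sketch of a uniformly random sequence exceeds $s$ bits with probability at most $\delta$, over both the sequence and the seed.

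**Theorem 3.4.** *There is an absolute constant $K_0$ such that the following holds. Suppose that $\rho\ge1/n$, $\delta\le\rho^3$ and*
$$\max\{K_0,\ \log_2^4(n/\delta)\}\le K\le\rho^{-1/10}.$$
*Then every $(\rho,\delta,K)$-detector has size $\Omega\big(\rho n\log^2K\,\log(1/\delta)\big)$.*

The proof extracts from an arbitrary sketch a set of *marked* positions, each of which costs about $\log(1/\delta)$ bits. A detected match must be marked near both of its ends, in both sequences. We then show that such a pattern of marks has density $\Omega(\rho\log^2K)$.

**Lemma 3.5.** *Let $S$ be a uniformly random DNA sequence of length $n$, let $\sigma(S)$ take at most $2^{s+1}$ values, and let $h\ge4$. Let $Z_t$ be the conditional probability $P(\sigma(S)=y\mid S(0,t])$, evaluated at $y=\sigma(S)$. There is a set $Q(S)\subseteq\{1,\dots,n\}$ with $\mathbb E|Q(S)|\le4(s+1)/h$ that meets every interval $(a,b]$ with $Z_b/Z_a\ge e^h$.*

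*Proof.* Put $T_0=0$, and let $T_{j+1}$ be the first $t>T_j$ with $|\ln(Z_t/Z_{T_j})|\ge h/2$, or $\infty$ if there is none. Let $Q(S)$ consist of the finite $T_j$ with $j\ge1$. If $(a,b]$ misses $Q(S)$, then $a$ and $b$ lie in one interval $[T_j,T_{j+1})$, and so $Z_b/Z_a<e^h$.

Given $\sigma(S)$ and $S(0,t]$, each possible next letter has probability $Z_{t+1}/(4Z_t)$. Hence $1/Z_t$ is a supermartingale for the filtration generated by $\sigma(S)$ and $S(0,t]$, and the $T_j$ are stopping times for this filtration. Put
$$\xi_j=\ln\big(Z_{T_{j+1}\wedge n}/Z_{T_j\wedge n}\big).$$
Optional stopping gives $\mathbb Ee^{-\xi_j}\le1$. Therefore $\mathbb E\xi_j\ge\mathbb E\varphi(\xi_j)$, where $\varphi(x)=x-1+e^{-x}$. The function $\varphi$ is nonnegative, and it is at least $h/4$ when $|x|\ge h/2$. Since $Z_n=1$,
$$\frac h4\,\mathbb E|Q(S)|\le\sum_j\mathbb E\xi_j=\mathbb E\ln(1/Z_0).$$
The right side is the entropy of $\sigma(S)$ in nats, which is at most $s+1$. □

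For the rest of this section, $g$ and $G$ range over the powers of two with
$$K^{1/4}\le g\le K^{1/2},\qquad K^{3/4}\le G\le K/2.\tag{3.2}$$
For large $K$ there are $\Theta(\log^2K)$ such pairs, and $8g\le G$.

In the next lemma, positions are read modulo $n$. Let $S$ be a uniformly random sequence, let $U$ be an independent uniform position, and let $Q(S)$ be any set of positions determined by $S$. For $G<\ell\le2G$, put $W_\ell=S(U,U+\ell]$. Let $D_{\ell,g}$ be the indicator that $Q(S)$ meets both $(U,U+4g]$ and $(U+\ell-4g,U+\ell]$. Define
$$\Psi(G,g)=\frac1G\sum_{\ell=G+1}^{2G}\mathbb E\Big[\big(\mathbb E[D_{\ell,g}\mid W_\ell]\big)^2\Big].$$

**Lemma 3.6.** *If $K_0\le K\le n^{1/10}$ and $\mathbb E|Q(S)|\le\mu n$, then*
$$\sum_{G,g}\frac{\Psi(G,g)}{g}=O(\mu+K^9\mu^2).$$

*Proof.* We label each position by how much context is needed to predict a mark there. Let $r$ range over the powers of two in $[K^{1/2},K]$, and let $N_r(p)$ be the string of letters within distance $r$ of position $p$. Put
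$$\pi_r(w)=P(U\in Q(S)\mid N_r(U)=w),\qquad\tau=K^{-3}.$$
The *label* of $p$ is the least $r$ with $\pi_r(N_r(p))\ge\tau$, or $\infty$ if there is none. Whether the label equals $r$, or exceeds $r$, depends only on $N_r(p)$.

The variables $\pi_r(N_r(U))$ form a nonnegative martingale in $r$ with mean at most $\mu$. The law of the label is the same at every position. By Doob's maximal inequality, each position has a finite label with probability at most $\mu/\tau$. Let $\mu_r$ be the probability that $U$ is marked and has label $r$, so that $\sum_r\mu_r\le\mu$.

*Marks with large labels.* Fix $G,g,\ell$. For $1\le t\le\ell$, let $f_t$ indicate that $U+t$ is marked and has label greater than $2G$. The variable $\mathbb E[f_t\mid N_{2G}(U+t)]$ is at most $\tau$ and has mean at most $\mu$. Since $W_\ell$ is a function of $N_{2G}(U+t)$, Jensen's inequality gives
$$\mathbb E\big[(\mathbb E[f_t\mid W_\ell])^2\big]\le\tau\mu.$$
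Let $H$ be the set of positions within distance $4g$ of a mark whose label is at most $2G$. Then
$$D_{\ell,g}\le\mathbf 1[U\in H,\ U+\ell\in H]+\sum_tf_t,$$
and the triangle inequality in $L^2$ yields
$$\mathbb E\big[(\mathbb E[D_{\ell,g}\mid W_\ell])^2\big]\le2P(U\in H,\ U+\ell\in H)+2K^2\tau\mu.$$
The probability on the right is unchanged if $U$ is replaced by $U+a$. Average over $1\le a\le G$ and over $\ell$. With $F=(U,U+3G]$, this gives
$$\Psi(G,g)\le\frac{2\,\mathbb E|H\cap F|^2}{G^2}+\frac{2\mu}{K}.\tag{3.3}$$

*Marks with small labels.* Only marks in $F^+=(U-G,U+4G]$ contribute to $H\cap F$. Call an outcome *bad* if two positions of $F^+$ have the same finite label $r$ and are more than $2r$ apart. For two such positions, the events of having label $r$ depend on disjoint sets of letters and are independent. Hence
$$P(\text{bad})=O\big(K^2\log K\,(\mu/\tau)^2\big)=O(K^8\mu^2\log K).\tag{3.4}$$

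Let $\nu_r$ be the number of marks with label $r$ in $F^+$, so that $\mathbb E\nu_r=5G\mu_r$. If the outcome is not bad, these marks contribute at most $\min(9g\nu_r,\ 2r+9g)\le11\min(g\nu_r,r)$ positions to $H$. Since $\sum_{r\le2G}(r/G)^{1/2}=O(1)$, the Cauchy–Schwarz inequality gives
$$|H\cap F|^2=O\Big(\sum_{r\le2G}(G/r)^{1/2}\min(g\nu_r,r)^2\Big).$$
If $\nu_r>0$, splitting the sum over $g$ at $r/\nu_r$ gives two geometric series, so
$$\sum_g\frac{\min(g\nu_r,r)^2}{g}\le4r\nu_r.$$
This also holds when $\nu_r=0$. Consequently,
$$\sum_g\frac{\mathbb E\big[|H\cap F|^2\,\mathbf 1[\text{not bad}]\big]}{gG^2}=O\Big(\sum_{r\le2G}(r/G)^{1/2}\mu_r\Big).$$
Summing over $G$ gives $O(\sum_r\mu_r)=O(\mu)$.

On bad outcomes we use $|H\cap F|\le3G$. By (3.2) and (3.4), they contribute $O(K^9\mu^2)$ to the whole sum. The last term of (3.3) contributes $O(\mu)$. □

*Proof of Theorem 3.4.* Let the detector have size $s$. Replace every sketch longer than $s$ bits by one special symbol, on which the decoder answers "not shared". For each seed, the sketch now takes at most $2^{s+1}$ values.

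Put $h=\frac12\ln(1/\delta)$, which is at least $4$ when $K_0$ is large. For each seed, apply Lemma 3.5 reading the sequence from left to right, and again reading it from right to left. Let $Q(S)$ be the union of the two sets of marks. For every seed,
$$\mathbb E|Q(S)|\le\mu n,\qquad\mu=\frac{8(s+1)}{hn}.$$

*A planted match.* Fix $G,g$ as in (3.2) and $G<\ell\le2G$, and put $k=\ell-g$. Fix an interval of length $\ell$ in each of two sequences $S$ and $S'$. Fill both intervals with the same uniformly random string $W$, and fill all other positions independently. Each sequence is uniformly distributed.

The $g+1$ $k$-mers of $W$ are distinct except with probability $K^2 4^{-k}\le\delta$. Allowing also for the two overlong sketches, the decoder answers "shared" with probability at least
$$1-e^{-\rho g}-4\delta\ge\rho g/2-4\delta.\tag{3.5}$$

*A broken match.* Now change the experiment by replacing the last $4g$ letters of the copy of $W$ in $S'$ by fresh letters. Consider any two starting positions, one in each sequence. If they have the planted displacement, equality of their $k$-mers requires at least $3g$ coincidences between independent letters. If they have another displacement, the $k$ required equalities and the planted equalities are two matchings with different shifts. Their union has no cycle, so the $k$-mers agree with probability $4^{-k}$. Thus $P(I_k>0)\le n^2 4^{-3g}\le\delta$, and the decoder answers "shared" with probability at most $2\delta$.

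*Detection forces marks.* Let $(a,b]$ be the last $4g$ positions of the planted interval in $S$, and let $X$ be the string in the corresponding positions of $S'$. Fix the seed. The triple $(S(0,a],X,\sigma(S))$ takes the value $(x,x',y)$ with probability
$$4^{-b}P(\sigma(S)=y\mid S(0,b]=xx')$$
in the planted experiment, and with probability
$$4^{-b}P(\sigma(S)=y\mid S(0,a]=x)$$
in the broken one. The likelihood ratio is $Z_b/Z_a$. In both experiments, the decoder's answer is generated from this triple and fresh letters in the same way.

If $(a,b]$ contains no mark, the ratio is less than $e^h$. Averaging over the seed, the planted experiment therefore has probability at most $2\delta e^h=2\sqrt\delta$ of answering "shared" with $(a,b]$ unmarked. By symmetry, the same holds at the left end in $S$ and at both ends in $S'$. With (3.5), all four end intervals contain marks with probability at least
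$$\rho g/2-4\delta-8\sqrt\delta\ge\rho g/4.$$

*Counting marks.* Now place the two intervals independently and uniformly modulo $n$. With probability at least $1/2$, neither wraps around, so all four ends are marked with probability at least $\rho g/8$. Given the seed and $W$, the two sequences with their positions are independent and identically distributed. The probability of four marked ends is therefore the average over the seed of $\mathbb E[(\mathbb E[D_{\ell,g}\mid W_\ell])^2]$.

It follows that the average of $\Psi(G,g)$ over the seed is at least $\rho g/8$ for every pair in (3.2). Lemma 3.6 holds for every seed, so
$$\rho\log^2K=O(\mu+K^9\mu^2).$$
If $\mu\le K^{-9}$, this gives $\mu=\Omega(\rho\log^2K)$. Otherwise $\mu>K^{-9}\ge K\rho$, and the same conclusion holds. Substituting the values of $\mu$ and $h$ completes the proof. □

**Corollary 3.7.** *Fix $\alpha,\kappa>0$ with $\alpha+\kappa\le1$, and fix $\gamma\ge3$. Let $\rho=n^{-\alpha}$, $K=\lfloor n^\kappa\rfloor$ and $\delta=n^{-\gamma}$. As $n\to\infty$, the least size of a $(\rho,\delta,K)$-detector is $\Theta(\rho n\log^3n)$ bits.*

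*Proof.* For the lower bound, apply Theorem 3.4 with $\min(K,\lfloor\rho^{-1/10}\rfloor)$ in place of $K$.

For the upper bound, we need a high-probability version of Theorem 3.1 for random sequences. Put $k_0=3\lceil\log_2(2n/\delta)\rceil$. Store an ordinary FracMinHash sketch for each $k\le k_0$, at an expected cost of $O(\rho n\log n)$ words. For larger $k$, use our sketch with independent selections, omitting the cells with $m+G\le k_0$, which are never consulted.

Every remaining core has length $m-G\ge(m+G)/3>k_0/3$. Except with probability $n^2 4^{-k_0/3}\le\delta/2$, no string this long occurs twice in the sequence. In that case each cell has at most $G$ entries and $2G$ grid members. The size in words is then a sum of independent terms, each $O(K)$, with mean $O(\rho n\log^2n)$. By Theorem 2.1, it is $O(\rho n\log^2n+K\log n)$ except with probability $\delta/2$. Finally, $K\le\rho n$, and a word has $O(\log n)$ bits. □

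## 4. Conclusion

The $k$-mer size need not be chosen before sketching. With fully random hash functions, one sketch of expected size $O(\rho n\log^2K)$ words gives the statistical guarantee of rate-$\rho$ sampling at every $k\le K$, for arbitrary genomes and read sets. In the parameter range of Corollary 3.7, no encoding of random sequences avoids the factor $\log^2K$. One logarithm accounts for the length of a match, and the other for the amount by which that length exceeds $k$.

These results are asymptotic. We have not implemented the sketch, and we claim no saving over separate sketches when $K$ is only a few dozen. For worst-case data the size bound holds in expectation. It remains open whether the same guarantee can be achieved by a sketch that is built in one pass over the reads, or that can be merged across samples.

## References

[1] R. Becker, M. Canton, D. Cenzato, S.-H. Kim, B. Kodric, and N. Prezza. Sketching and streaming for dictionary compression. In *Data Compression Conference*, 2024.

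[2] D. Belazzougui, P. Boldi, R. Pagh, and S. Vigna. Monotone minimal perfect hashing: searching a sorted table with $O(1)$ accesses. In *ACM-SIAM Symposium on Discrete Algorithms*, 2009.

[3] J. K. Bonnie, O. Y. Ahmed, and B. Langmead. DandD: efficient measurement of sequence growth and similarity. *iScience*, 27, 2024.

[4] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, pages 21–29, 1997.

[5] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. In *ACM Symposium on Theory of Computing*, 1978.

[6] J. Cassaigne. Complexité et facteurs spéciaux. *Bulletin of the Belgian Mathematical Society*, 4:67–88, 1997.

[7] P. Charalampopoulos, M. Crochemore, C. S. Iliopoulos, T. Kociumaka, S. P. Pissis, J. Radoszewski, W. Rytter, and T. Waleń. Linear-time algorithm for long LCF with $k$ mismatches. In *Combinatorial Pattern Matching*, 2018.

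[8] D. P. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.

[9] G. Greenberg, A. N. Ravi, and I. Shomorony. LexicHash: sequence similarity estimation via lexicographic comparison of hashes. *Bioinformatics*, 39(11), 2023.

[10] A. Guo and J. Li. Hallucination is a consequence of space-optimality: a rate-distortion theorem for membership testing. arXiv:2602.00906, 2026.

[11] L. Irber, P. T. Brooks, T. Reiter, N. T. Pierce-Ward, M. Rahman Hera, D. Koslicki, and C. T. Brown. Lightweight compositional analysis of metagenomes with FracMinHash and minimum metagenome covers. *bioRxiv*, 2022.

[12] D. Koslicki and D. Falush. MetaPalette: a $k$-mer painting approach for metagenomic taxonomic profiling and quantification of novel strain variation. *mSystems*, 1(3), 2016.

[13] D. Koslicki and H. Zabeti. Improving min hash via the containment index with applications to metagenomic analysis. Preprint, 2017.

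[14] S. Liu and D. Koslicki. CMash: fast, multi-resolution estimation of $k$-mer-based Jaccard and containment indices. *Bioinformatics*, 38(Suppl. 1):i28–i35, 2022.

[15] M. Rahman Hera, N. T. Pierce-Ward, and D. Koslicki. Deriving confidence intervals for mutation rates across a wide range of evolutionary distances using FracMinHash. *Genome Research*, 33(7), 2023.

[16] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.
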